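# Non-equivalent Structures with a Common Weak Core in Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a compositional model is a sequence of sets of variables. Structures that induce the same conditional independencies are called equivalent, and they share an unordered family of sets called the *weak core*. We determine how far this invariant is from deciding equivalence.

A weak core of $m$ sets over $n$ variables belongs to at most $\binom{n-1}{m-1}$ equivalence classes. If $m$ is at least a fixed fraction of $n$, this bound is attained up to a factor $\exp(O(n^{1/3}\ln^{4/3}n))$. Hence $n-1$ additional bits complete the weak core to a characterisation of equivalence, and $n-o(n)$ bits are needed in the worst case. If the sets have at most $d$ elements, for fixed $d\ge3$, the largest number of classes lies between $\varphi_{d-1}^{\,n-o(n)}$ and $\varphi_d^{\,n}$, where $\varphi_d$ is the growth rate of the $d$-step Fibonacci numbers.

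*Keywords:* Equivalence problem, compositional model, weak core, lower bound

## 1. Introduction

A compositional model builds a multidimensional probability distribution from a sequence of low-dimensional ones [4]. The sequence of their variable sets, called the *structure*, forces certain conditional independencies. The *equivalence problem* asks when two structures force the same ones.

Kratochvíl [1] proposed to approach this problem by comparing the sets themselves, without their order. He proved that equivalent structures have the same *strong core*, and suggested that the same holds for a larger family, the *weak core*. The later solution of the equivalence problem [2, 3] confirms this. Two structures are equivalent exactly when they have the same *formal ratio*, and the weak core is the numerator of that ratio.

Thus different weak cores certify non-equivalence. We ask how much is left undecided when the weak cores agree. Every structure is equivalent to an ordering of its weak core, so the existing theory allows up to $m!$ classes for a core of $m$ sets. We know of no better published upper bound and of no published study of lower bounds.

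This paper makes three contributions. First, we lower the upper bound to $\binom{n-1}{m-1}$, where $n$ is the number of variables. Second, we show that this bound is nearly attained whenever $m$ is at least a fixed fraction of $n$. In particular, one weak core can belong to $2^{n-o(n)}$ classes. Third, we treat sets of at most $d$ variables, the case for which compositional models are intended. Sets of three variables already allow $1.618^n$ classes for large $n$, and the optimal base falls short of $2$ by an amount of order $2^{-d}$.

The upper bound is short and uses a known property of hypergraph orientations [8]. The main work lies in the two lower bounds, which adapt ideas from erasure codes: the soliton distribution of Luby [9], the tree analysis of Luby, Mitzenmacher and Shokrollahi [10], and the right-regular degree sequences of Shokrollahi [11]. A decoder needs one order in which to recover its symbols. Here a single family of sets must admit almost as many non-equivalent orders as the upper bound permits.

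## 2. Notation

Throughout, $N$ is a set of $n$ variables and $[k]=\{1,\dots,k\}$. A *structure* over $N$ is a sequence $\mathcal P=K_1,\dots,K_m$ of non-empty sets, called *columns*, whose union is $N$. Put
$$S(K_i)=K_i\cap(K_1\cup\dots\cup K_{i-1}),\qquad R(K_i)=K_i\setminus S(K_i).$$
The *persegram* of $\mathcal P$ is its incidence table, with *box-markers* for the elements of $R(K_i)$ and *bullets* for those of $S(K_i)$.

### 2.1. Characteristic properties

A column $K_i$ is *non-trivial* if $R(K_i)\ne\emptyset$. A set $U\subseteq N$ is *non-trivial* if, for some $i$, it is contained in $K_i$ and meets $R(K_i)$. Two variables are *connected* if they form a non-trivial set, and the connected pairs make up the *connection set*. A triplet $\langle u,v|w\rangle$ of distinct variables is an *F-condition* if $u,v$ are not connected and $u,v\in S(K_i)$, $w\in R(K_i)$ for some $i$.

We write the *formal ratio* additively, as the function
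$$\Phi_{\mathcal P}=\sum_{i=1}^m\bigl(\delta_{K_i}-\delta_{S(K_i)}\bigr)$$
on subsets of $N$. Here $\delta_U$ equals $1$ at $U$ and $0$ elsewhere.

Two structures over $N$ are *equivalent* if they induce the same independence model in the sense of [1]. We use equivalence only through the following known theorem.

**Theorem 2.1** ([1, 2, 3]). *For two structures over $N$, the following conditions are equivalent:*

1. *the structures are equivalent;*
2. *they have the same connection set and the same F-conditions;*
3. *they have the same non-trivial sets;*
4. *they have the same formal ratio.*

### 2.2. Cores

**Definition 2.2** ([1]). The *weak core* $C(\mathcal P)$ consists of the non-trivial columns that differ from $S(K_j)$ for every non-trivial column $K_j$. The *strong core* consists of the non-trivial columns that are maximal with respect to inclusion.

The strong core is the family of maximal members of the weak core. Structures with the same weak core therefore have the same strong core.

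Trivial columns contribute nothing to $\Phi_{\mathcal P}$, and non-trivial columns are pairwise distinct. Hence
$$C(\mathcal P)=\{U:\Phi_{\mathcal P}(U)>0\},$$
and the weak core depends only on the equivalence class.

**Definition 2.3.** For a family $\mathcal K$ of sets with union $N$, let $W(\mathcal K)$ be the number of equivalence classes of structures over $N$ with weak core $\mathcal K$. Let $W(n)$ be the maximum of $W(\mathcal K)$. Let $W(n,m)$ be the maximum over families of $m$ sets, and $W_d(n)$ the maximum over families whose sets have at most $d$ elements.

### 2.3. Other preliminaries

An ordering of a family of sets is *proper* if all its columns are non-trivial. The next lemma is the reduction of structures from [2]. We include a proof for completeness.

**Lemma 2.4.** *Every structure is equivalent to a proper ordering of its weak core.*

*Proof.* Delete the trivial columns. This leaves the formal ratio unchanged.

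Suppose now that $K_i=S(K_j)$. Since $\emptyset\neq R(K_i)\subseteq S(K_j)$, we have $i<j$. Delete $K_i$ and move $K_j$ to its place. No column originally preceding $K_j$ meets $R(K_j)$. Hence the moved column has bullets $S(K_i)$, and every other column keeps its bullets. The terms $\delta_{K_i}$ and $-\delta_{S(K_j)}$ cancelled each other before the move, so the formal ratio is again unchanged. All columns remain non-trivial.

Each step shortens the structure. When no step applies, every column belongs to the weak core. □

**Example 2.5.** Let $K=\{u,v,x\}$, $K'=\{v,w,y\}$ and $K''=\{u,w,z\}$. In this order they have the following persegram.

| | $K$ | $K'$ | $K''$ |
|---|:-:|:-:|:-:|
| $u$ | ■ | | • |
| $v$ | ■ | • | |
| $x$ | ■ | | |
| $w$ | | ■ | • |
| $y$ | | ■ | |
| $z$ | | | ■ |

All six orderings are proper and have the same weak core. Exchanging the first two columns preserves the formal ratio. The bullets of the last column form the only unconnected pair among $u,v,w$. Thus $W(\{K,K',K''\})=3$.

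## 3. Structures with a common weak core

### 3.1. Upper bound

The strong core can leave about $n^2/2$ bits undecided. Indeed, every graph on $n-1$ variables is a connection set. Appending the column $N$, with one new variable, preserves the connections among the old variables and makes the strong core $\{N\}$. The weak core is much more restrictive, for the following reason.

**Lemma 3.1.** *If two orderings of a family $\mathcal K$ give the same number $|R(K)|$ for every $K\in\mathcal K$, then they give the same set $R(K)$ for every $K\in\mathcal K$. In particular, they are equivalent.*

*Proof.* Let $f(v)$ and $f'(v)$ be the first columns containing $v$ in the two orderings. Let $p(K)$ be the position of $K$ in the first ordering. Then $p(f(v))\le p(f'(v))$ for every $v$. On the other hand,
$$\sum_v p(f(v))=\sum_{K\in\mathcal K}|R(K)|\,p(K)=\sum_v p(f'(v)).$$
Hence $f=f'$. The sets $R(K)$ and $S(K)$ therefore agree, and so do the formal ratios. □

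In other terminology, this is the known fact that an acyclic orientation of a hypergraph is determined by its in-degree sequence, which is a vertex of the hypergraphic polytope [8].

For $d\ge1$, let $\varphi_d$ be the positive solution of $\sum_{i=1}^d\varphi^{-i}=1$. Thus $\varphi_1=1$, $\varphi_2=1.618\ldots$, $\varphi_3=1.839\ldots$, and $2-\varphi_d=\varphi_d^{-d}$.

**Theorem 3.2.** *For $1\le m\le n$ and $d\ge1$,*
$$W(n,m)\le\binom{n-1}{m-1},\qquad W_d(n)\le\varphi_d^{\,n}.$$

*Proof.* Fix an enumeration of $\mathcal K$. By Lemma 2.4, every class with weak core $\mathcal K$ contains a proper ordering of $\mathcal K$. Its vector $(|R(K)|)_{K\in\mathcal K}$ has positive entries with sum $n$. By Lemma 3.1, different classes give different vectors.

There are $\binom{n-1}{m-1}$ such vectors of length $m$. The number of such vectors of any length with entries at most $d$ is at most $\varphi_d^{\,n}$, by induction on $n$ after removing the last entry. □

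### 3.2. Columns of arbitrary size

We first reduce the counting of classes to the counting of box-marker patterns.

**Definition 3.3.** Let $L_1,\dots,L_k$ be sets with union $V$. The *allocation* of an ordering $L_{a_1},\dots,L_{a_k}$ is the map $f:V\to[k]$ such that $v\in R(L_{f(v)})$ for every $v$. Let $A(L)$ be the number of different allocations of proper orderings.

**Lemma 3.4.** *If $|V|=\nu$ and $\binom{\tau}{3}\ge k$, then $W(\nu+\tau,k+\tau)\ge A(L)$.*

*Proof.* Take a set $T$ of $\tau$ new variables and distinct three-element sets $T_1,\dots,T_k\subseteq T$. Put $K_a=L_a\cup T_a$. Given a proper ordering of the sets $L_a$, list the $\tau$ singletons of $T$ and then the sets $K_a$ in that order.

All these columns are non-trivial, and the singletons have no bullets. The set $S(K_a)$ is a proper subset of $K_a$ that meets $T$ in exactly $T_a$, so it equals no column. Hence the weak core consists of all $k+\tau$ columns, whichever proper ordering was used.

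Only $K_a$ contains $T_a$. Thus, for $v\in V$, the set $T_a\cup\{v\}$ is non-trivial exactly when $f(v)=a$. By Theorem 2.1, different allocations give non-equivalent structures. □

Many orderings may have the same allocation. The next definition selects at most one of them.

**Definition 3.5.** In an ordering $L_{a_1},\dots,L_{a_k}$, the *reach* $r(v)$ of a variable is the largest $j\in[k]$ such that $v$ lies in at most one of the first $j$ columns. For a proper ordering with allocation $f$, put
$$\rho_a=\min\{r(v):f(v)=a\}.$$
A proper ordering is *sorted* if the pairs $(\rho_{a_i},a_i)$ increase lexicographically with $i$.

Observe that $\rho_{a_i}\ge i$ in every proper ordering.

**Lemma 3.6.** *Different sorted orderings have different allocations.*

*Proof.* Suppose that two different sorted orderings have the same allocation. Let $j$ be the last position at which they differ, and let $a$ and $a'$ be their indices at that position.

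For every $j'\ge j$, the first $j'$ indices form the same set in both orderings. So a variable whose reach is at least $j$ in one ordering has the same reach in the other. We have $\rho_a\ge j$ in the first ordering and $\rho_{a'}\ge j$ in the second. Hence each of $\rho_a$ and $\rho_{a'}$ has the same value in both orderings.

But $a'$ precedes $a$ in the first ordering and follows it in the second. They cannot both be sorted. □

Now fix a set $V$ of $\nu\ge k$ variables and choose the sets $L_a$ at random. Independently for each variable, draw a number $s\in[k]$, with probability $1/k$ for $s=1$ and $1/(s(s-1))$ for $s\ge2$. Put the variable into a uniformly chosen collection of $s$ of the sets. This is the ideal soliton distribution [9], and the next lemma is a form of its uniform release property.

**Lemma 3.7.** *Fix an ordering of the indices, and let $1\le i\le j\le k$. A given variable first appears at position $i$ and has reach $j$ with probability $1/(kj)$.*

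*Proof.* For $j=k$ the variable must lie in the $i$-th column alone, which has probability $1/k^2$.

For $j<k$ it must occupy exactly the positions $i$ and $j+1$ among the first $j+1$ positions. A prescribed collection of $s\ge2$ positions is chosen with probability
$$\frac{(s-2)!\,(k-s)!}{k!}=\frac1k\int_0^1z^{s-2}(1-z)^{k-s}\,dz.$$
Summing over the subsets of the last $k-j-1$ positions gives
$$\frac1k\int_0^1\sum_{h}\binom{k-j-1}{h}z^h(1-z)^{k-2-h}\,dz=\frac1k\int_0^1(1-z)^{j-1}\,dz=\frac1{kj}.\qquad\square$$

For $\rho\in[k]^k$, let $\rho_{(1)}\le\dots\le\rho_{(k)}$ be its entries in non-decreasing order. For an integer $\Delta\ge0$, put
$$Q(k,\Delta)=\{\rho\in[k]^k:\ i\le\rho_{(i)}\le i+\Delta\text{ for all }i\}.$$

**Lemma 3.8.** *Put $\xi=(\Delta+1)(1+\ln k)/k$. If $\xi<1$, then*
$$\mathbb E\,A(L)\ \ge\ \binom{\nu}{k}\,\frac{|Q(k,\Delta)|}{k^k}\,(k+1)^{-\Delta}(1-\xi)^{\nu}.$$

*Proof.* Fix $\rho\in Q(k,\Delta)$ and order the indices $a$ by increasing $(\rho_a,a)$. Let $E_\rho$ be the event that, in this ordering,

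- for each $a$, exactly one variable $v$ has $f(v)=a$ and $r(v)=\rho_a$;
- every other variable has $r(v)>\rho_{f(v)}$.

On $E_\rho$ the ordering is proper and sorted, and its vector from Definition 3.5 is $\rho$. Once the sets are chosen, an ordering determines this vector. Hence different events $E_\rho$ that occur give different sorted orderings. By Lemma 3.6, $\mathbb E\,A(L)\ge\sum_\rho\Pr(E_\rho)$.

Since $\rho_{(i)}\ge i$, the position of each index $a$ is at most $\rho_a$. So Lemma 3.7 applies, and the independence of the variables gives
$$\Pr(E_\rho)=\frac{\nu!}{(\nu-k)!}\,\prod_{a=1}^k\frac1{k\rho_a}\cdot\Bigl(\sum_{j=1}^k\frac{|\{a:\rho_a<j\}|}{kj}\Bigr)^{\nu-k}.$$
The inequalities $\rho_{(i)}\le i+\Delta$ imply
$$\prod_a\rho_a\le k!\binom{k+\Delta}{\Delta}\le k!\,(k+1)^\Delta,\qquad |\{a:\rho_a<j\}|\ge j-1-\Delta.$$
By the second estimate, the sum in parentheses is at least $1-\xi$. Substituting and summing over $\rho$ proves the lemma. □

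It remains to show that $Q(k,\Delta)$ is large even for small $\Delta$.

**Lemma 3.9.** *Let $k\ge2$, $b\in[k]$ and $\Delta\ge\sqrt{3b\ln k}$. Then*
$$|Q(k,\Delta)|\ge k^k\,(2e\,k^{3/2})^{-k/b}.$$

*Proof.* Let $h\le\min(2b,k)$, and take $\rho$ uniformly from $[h]^h$. Reversing the values turns the sequences with $\rho_{(i)}\ge i$ for all $i$ into parking functions, of which there are $(h+1)^{h-1}$ [12]. These sequences therefore have total probability at least $1/h$.

If $\rho_{(i)}>i+\Delta$, then $i+\Delta<h$ and fewer than $i$ entries are at most $i+\Delta$. The number of such entries is binomial with mean $i+\Delta$. By Hoeffding's inequality [13], the event has probability at most $e^{-2\Delta^2/h}\le k^{-3}$. Since $hk^{-3}\le1/(2h)$, we obtain $|Q(h,\Delta)|\ge h^h/(2h)$.

Split $[k]$ into at most $k/b$ intervals, each of length at most $2b$. Distribute the $k$ coordinates among them, giving $h$ coordinates to an interval of length $h$. Fill these coordinates with a member of $Q(h,\Delta)$ shifted into the interval. All resulting vectors are different and lie in $Q(k,\Delta)$. With products taken over the intervals,
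$$|Q(k,\Delta)|\ge k!\prod\frac{h^h}{2h\cdot h!}\ge k!\prod\frac{e^h}{2e\,h^{3/2}}\ge k^k(2e\,k^{3/2})^{-k/b}.$$
Here we used $h!\le e\,h^{h+1/2}e^{-h}$ and $k!\ge(k/e)^k$. □

**Theorem 3.10.** *For every $\alpha\in(0,1]$ there is a constant $c_\alpha$ such that, for all sufficiently large $n$ and all $m$ with $\alpha n\le m\le n$,*
$$W(n,m)\ \ge\ \binom{n-1}{m-1}\exp\bigl(-c_\alpha\,n^{1/3}\ln^{4/3}n\bigr).$$

*Proof.* Put $\tau=\lceil2n^{1/3}\rceil+2$, $\nu=n-\tau$ and $k=m-\tau$. Then $\binom\tau3\ge k$, and $\alpha n/2\le k\le\nu$ for large $n$. Choose
$$b=\lceil k^{2/3}\ln^{-1/3}k\rceil,\qquad\Delta=\lceil\sqrt{3b\ln k}\,\rceil.$$
Both $k/b$ and $\Delta$ are $O(n^{1/3}\ln^{1/3}n)$. Moreover, $\xi\to0$ and $\nu\xi=O_\alpha(\Delta\ln n)$. By Lemmas 3.8 and 3.9, some choice of the sets satisfies
$$A(L)\ge\binom\nu k\exp\bigl(-O_\alpha(n^{1/3}\ln^{4/3}n)\bigr).$$
Finally, $\binom\nu k\ge n^{-\tau}\binom nm\ge n^{-\tau}\binom{n-1}{m-1}$. Lemma 3.4 completes the proof. □

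Say that an invariant of equivalence classes *completes the weak core* if any two structures that agree in both this invariant and the weak core are equivalent.

**Corollary 3.11.** *We have $\log_2W(n)=n-O(n^{1/3}\ln^{4/3}n)$. Some invariant of $n-1$ bits completes the weak core. Every invariant that completes it needs $n-O(n^{1/3}\ln^{4/3}n)$ bits in the worst case.*

*Proof.* Theorem 3.2 gives $W(n)\le2^{n-1}$. Theorem 3.10 with $m=\lceil n/2\rceil$ gives the lower bound. A completing invariant must separate the classes with a common weak core, so it takes at least $W(n)$ values. Numbering the classes separately for each weak core uses exactly $W(n)$ values. □

### 3.3. Columns of bounded size

The preceding construction does not keep the columns bounded. We now fix their maximum size $d$.

Concatenating structures over disjoint sets of variables unites their weak cores and their families of non-trivial sets. Hence $W_d(n+n')\ge W_d(n)W_d(n')$. By Fekete's lemma,
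$$\beta_d=\lim_{n\to\infty}W_d(n)^{1/n}=\sup_nW_d(n)^{1/n}$$
exists. Theorem 3.2 gives $1\le\beta_d\le\varphi_d$.

Let $d\ge3$ and $\theta=1/\varphi_{d-1}<1$. Each column will receive a random *demand* $q$ for box-markers, with
$$\Pr(q=i)=\theta^i\qquad(i=1,\dots,d-1).$$
Put $\mu=\mathbb E\,q$. We seek one family of columns that, for many demand vectors, can be ordered so as to meet nearly all demands exactly. The next lemma tells us how many columns should contain each variable. In it, the binomial variable is independent of $q$.

**Lemma 3.12.** *The function $\psi(z)=\Pr(\mathrm{Bin}(d-1,z)\ge q)$ is an increasing bijection of $[0,1]$. Its inverse $\lambda$ is a power series with non-negative coefficients that sum to $1$, and $\int_0^1\lambda=\mu/d$.*

*Proof.* Put $\kappa=1-\theta^{d-1}$. For $0\le i\le d-1$ we have $\Pr(q\le i)=(1-\theta^i)/\kappa$. Therefore
$$\psi(z)=\frac{1-(1-(1-\theta)z)^{d-1}}{\kappa},\qquad\lambda(z)=\frac{1-(1-\kappa z)^{1/(d-1)}}{1-\theta}.$$
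The first formula shows that $\psi$ increases strictly from $0$ to $1$. Since $0<1/(d-1)<1$, the binomial series shows that $\lambda$ has non-negative coefficients. Their sum is $\lambda(1)=1$.

If $z$ is uniform on $[0,1]$, then $\mathrm{Bin}(d-1,z)$ is uniform on $\{0,\dots,d-1\}$, so it is smaller than $q$ with probability $\mu/d$. Thus $\int_0^1\lambda=1-\int_0^1\psi=\mu/d$. □

Fix $\varepsilon>0$. Keep finitely many coefficients of $\lambda$ and round them down to non-negative rationals, so that the total removed is positive and at most $\varepsilon$. Put the removed amount into the constant term. This gives a polynomial $\Lambda(z)=\sum_i\Lambda_iz^i$ with non-negative rational coefficients such that
$$\Lambda(1)=1,\qquad\lambda(z)<\Lambda(z)\le\lambda(z)+\varepsilon\quad(0\le z<1).\tag{1}$$

Let $k$ tend to infinity through values for which all numbers $kd\Lambda_i/(i+1)$ are integers. Take $k$ columns with $d$ *slots* each. For each $i$, take $kd\Lambda_i/(i+1)$ variables with $i+1$ slots each. Both sides have $kd$ slots, and the number of variables is
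$$\nu=kd\int_0^1\Lambda\ \le\ (\mu+d\varepsilon)k.\tag{2}$$
Match the slots of the two sides uniformly at random. Let $K_a$ be the set of variables matched with column $a$, so that $|K_a|\le d$. Draw independent demands $q_1,\dots,q_k$, independently of the matching.

We order the columns from right to left. Start with $J=[k]$. Call $a\in J$ *removable* if at least $q_a$ variables of $K_a$ lie in no other column indexed by $J$. While a removable index exists, remove the least one and put its column in the last free position. Let $J^*$ be the final value of $J$, and put its columns first, in order of their indices.

Denote the resulting structure by $\mathcal P$, and put $c_a=|R(K_a)|$. By construction,
$$\sum_ac_a=\nu,\qquad c_a\ge q_a\quad(a\notin J^*).\tag{3}$$
Call an index $a$ *bad* if $c_a\ne q_a$, or $|K_a|<d$, or $K_a$ shares at least two variables with another column.

**Lemma 3.13.** *For fixed $d$, $\varepsilon$ and $\Lambda$, the expected number of bad indices is at most $d\varepsilon k+o(k)$.*

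*Proof.* View the matching as a bipartite multigraph on the columns and variables. Fix $\ell\ge1$ and explore it to depth $2\ell$ from a given column, one slot at a time. The number of steps is bounded independently of $k$. At each step, the partner is uniform among $kd-O(1)$ free slots. Hence, up to an error $O(1/k)$ in total variation, the exploration produces the following random tree, cut at depth $2\ell$:

- the root has $d$ child variables;
- each variable independently has $i$ child columns with probability $\Lambda_i$;
- every other column has $d-1$ child variables.

In particular, the expected number of indices that are bad for the second or third reason is $o(k)$.

Leave the columns at depth $2\ell$ unmarked. Working towards the root, *mark* a column $a$ if at least $q_a$ of its child variables have all their child columns marked. When the explored graph is a tree, no marked column belongs to $J^*$. Indeed, by induction its marked descendants lie outside $J^*$, so it would be removable from $J^*$.

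A non-root column at depth $2(\ell-h)$ is marked with probability $p_h$, where
$$p_0=0,\qquad p_{h+1}=\psi(\Lambda(p_h)).$$
The root has one more child, so it is marked with probability at least $p_\ell$. By (1), the continuous function $\psi\circ\Lambda$ satisfies $\psi(\Lambda(z))>z$ on $[0,1)$. Thus $p_\ell\to1$. Letting first $k$ and then $\ell$ tend to infinity gives $\mathbb E|J^*|=o(k)$.

By (3), the number of indices with $c_a\ne q_a$ is at most
$$\sum_a|c_a-q_a|=\nu-\sum_aq_a+2\sum_a\max(q_a-c_a,0)\le\nu-\sum_aq_a+2d|J^*|.$$
Take expectations and use (2). □

**Theorem 3.14.** *For every $d\ge3$,*
$$\varphi_{d-1}\le\beta_d\le\varphi_d.$$
*In particular, $\beta_3\ge(1+\sqrt5)/2$, and $2^{-d}\le2-\beta_d\le(2+o(1))\,2^{-d}$ as $d\to\infty$.*

*Proof.* Only the lower bound on $\beta_d$ remains. Choose $\varepsilon$ so small that $\gamma=2(d+1)\varepsilon\le1/2$, and let $B$ be the set of bad indices. For large $k$, Lemma 3.13 and Markov's inequality give $|B|\le\gamma k$ with probability at least $1/2$. By the law of large numbers, $\sum_aq_a\ge(\mu-\varepsilon)k$ with probability tending to $1$.

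We can therefore fix a matching for which the demand vectors satisfying both inequalities have total probability at least $1/3$. A demand vector has probability $\theta^{\sum_aq_a}$, so there are at least $\frac13\varphi_{d-1}^{(\mu-\varepsilon)k}$ such vectors.

For each of them, record the set $B$ and, for every $a\in B$, the value $q_a$ and whether $K_a\in C(\mathcal P)$. The number of possible records is at most $e^{H(\gamma)k}(2d)^{\gamma k}$, where $H(\gamma)=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)$. Keep only the vectors with the most frequent record.

*Their structures have the same weak core.* If $a\notin B$, then $K_a$ is non-trivial and has $d$ elements. A non-trivial column has at most $d-1$ bullets, so $K_a\in C(\mathcal P)$. For $a\in B$, membership is part of the record.

*Their structures are pairwise non-equivalent.* Two of the vectors differ at some $a\notin B$. No pair of variables of $K_a$ lies in another column. Such a pair is therefore unconnected exactly when it lies in $S(K_a)$, and $K_a$ contains exactly $\binom{d-q_a}{2}$ unconnected pairs. Since $d-q_a\ge1$, this number determines $q_a$. So the two connection sets differ.

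Together with (2), this gives
$$\beta_d^{(\mu+d\varepsilon)k}\ \ge\ W_d(\nu)\ \ge\ \tfrac13\,\varphi_{d-1}^{(\mu-\varepsilon)k}\,e^{-H(\gamma)k}\,(2d)^{-\gamma k}.$$
Take $k$-th roots, let $k\to\infty$, and then let $\varepsilon\to0$. We obtain $\beta_d\ge\varphi_{d-1}$. The last assertion follows from $2-\varphi_d=\varphi_d^{-d}$, which is at least $2^{-d}$ and equals $(1+o(1))2^{-d}$. □

**Remark 3.15.** These results can also be read in terms of Bayesian networks. List the families $\{v\}\cup pa(v)$ of an acyclic directed graph in a topological order. This gives a structure whose weak core consists of the families that are not parent sets. Every equivalence class arises in this way, and condition 2 of Theorem 2.1 becomes the criterion of Verma and Pearl [5]. The function $\delta_N-\delta_\emptyset-\Phi_{\mathcal P}$ is the standard imset [6], and the non-trivial sets describe the characteristic imset [7]. Thus $W_d(n)$ is the largest number of Markov equivalence classes, on $n$ nodes with at most $d-1$ parents each, that agree in the families that are not parent sets.

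### 3.4. Adding the connection set

The structures constructed for Theorem 3.14 are distinguished by their connection sets. One may therefore ask whether the weak core and the connection set together make the F-conditions unnecessary. The answer changes between columns of size three and columns of size four.

**Proposition 3.16.** *Structures with the same connection set and the same weak core are equivalent if all sets of that core have at most three elements. For every $n$, there are $2^{\lfloor n/8\rfloor}$ pairwise non-equivalent structures over $n$ variables with the same connection set, the same weak core, and columns of at most four elements.*

*Proof.* For the first assertion, use Lemma 2.4 to pass to proper orderings of the weak core. Then $\langle u,v|w\rangle$ is an F-condition exactly when $\{u,v,w\}$ is a column and $u,v$ are not connected. So the F-conditions agree, and Theorem 2.1 applies.

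For the second assertion, consider
$$\mathcal P=\{u,x_1\},\ \{v,x_2\},\ \{u,v,w,x_3\},\ \{u,w,x_4\},\ \{v,w,x_5\}$$
and the reversed sequence $\mathcal P'$. Both orderings are proper and no column contains another, so they have the same weak core. In both, the connected pairs are exactly the pairs contained in a column, except $\{u,v\}$. However, $\langle u,v|w\rangle$ is an F-condition of $\mathcal P$ and not of $\mathcal P'$.

Concatenate $\lfloor n/8\rfloor$ disjoint copies, choosing either ordering for each copy, and add the remaining variables as singletons. □

## 4. Conclusion

A weak core over $n$ variables belongs to at most $2^{n-1}$ equivalence classes, and some weak cores belong to $2^{n-o(n)}$ classes. Any characterisation of equivalence built on the weak core must therefore add about one bit per variable in the worst case, and that amount suffices. For columns of at most $d\ge3$ variables, the optimal base of the exponential lies between the consecutive constants $\varphi_{d-1}$ and $\varphi_d$.

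We have not determined the exact value of $\beta_d$ for $d\ge3$, nor whether the error exponent $1/3$ in Theorem 3.10 is best possible. When the connection set is fixed as well, we know only that the largest number of classes lies between $2^{\lfloor n/8\rfloor}$ and $2^{n-1}$.
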